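\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Fact}[Thm]{Fact}
\newtheorem{Example}[Thm]{Example}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt,parsep=2pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\hc}{\hat{c}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\sint}{\mathbin{\raisebox{1pt}{\mbox{\tiny$\bullet$}}}}
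\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}

\begin{document}

\title{Monotonicity of Optimal Consumption beyond Power Utility: the Role of Insurable Default}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal consumption of an agent with a general utility random field, random income and a borrowing limit. The horizon is finite and prices are locally bounded semimartingales admitting an equivalent local martingale measure. We characterize the markets in which consumption never rises when future utility receives more weight, when future income is reduced, or, for a prudent agent, when bounded mean-zero noise is added to the income. Each of these three properties is equivalent to one pathwise condition: the default of a leveraged portfolio can be insured by trading. The condition holds whenever prices are continuous and fails for every discontinuous jump diffusion with invertible diffusion matrix. It is also equivalent to a minimax formula for the marginal value of wealth, which takes the place of the opportunity process. Finally, we show that among smooth Inada utilities, each of two monotonicity properties that power utility has in all markets characterizes constant relative risk aversion.
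\end{abstract}

\section{Introduction}

We consider an agent who consumes and invests in an incomplete semimartingale market, and ask how her present consumption reacts to changes in her prospects. One expects her to consume less if she cares more about the future or will earn less. If she is \emph{prudent}, meaning that her marginal utility is convex, she should also consume less if her income becomes riskier. Without portfolio choice such statements are classical; see Leland~\cite{Leland}, Sandmo~\cite{Sandmo}, Sibley~\cite{Sibley} and Kimball~\cite{Kimball}. With portfolio choice they are not evident, since the agent also rearranges her hedge.

For power utility and no income, Nutz~\cite{Nutz} proved in a general semimartingale model that the propensity to consume is monotone in the weights of future utility and in the set of available portfolios. His argument rests on homogeneity. Consumption is determined by the \emph{marginal} value of wealth, the opportunity process encodes both this quantity and the value itself, and values are easy to compare. The link is lost for other utilities, and even for power utility once there is income. Convex duality still provides existence (Karatzas and \v{Z}itkovi\'c~\cite{KZ}, Mostovyi and S\^irbu~\cite{MS}), but does not by itself order marginal values.

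We determine exactly in which markets the expected comparisons hold, within the class of locally bounded semimartingales admitting an equivalent local martingale measure. A fund with return process $G$ defaults when $\Delta G<-1$. We say that \emph{default is insurable} if, for every bounded gains process $G$, some traded contract pays precisely the shortfall in exchange for premia that never exceed the value of the fund. Under this condition, the value function $u$ satisfies
\begin{equation}\label{eq:intro}
 u(x+h)-u(x)=\inf_{c}\,\sup_{\delta}\,E\Big[\int_0^T \big\{U_s(c_s+\delta_s)-U_s(c_s)\big\}\,\mu^\circ(ds)\Big]
\end{equation}
wherever it is finite (Theorem~\ref{th:minimax}). Here $c$ runs over the plans financed by the capital $x$ and the income, and $\delta$ over those financed by the capital $h$ alone. Thus the marginal value is itself the value of a control problem, and comparison arguments are available again. We obtain the three statements above, as weak inequalities, for general utility random fields with income and borrowing limits (Theorems~\ref{th:comparison} and~\ref{th:extension}; the result on income risk needs a mild integrability condition). Our main result, Theorem~\ref{th:main}, adds the converse: \emph{any one of the three statements forces default to be insurable}, even if it is required only for power utility random fields and bounded incomes. In particular, all three hold in every market with continuous prices, however incomplete, and each of them fails for some agent in every discontinuous jump diffusion with invertible diffusion matrix.

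The effect of better investment opportunities is more delicate. If default is insurable and absolute prudence is at least twice absolute risk aversion, then consumption does not rise when we add continuous assets that are orthogonal to the given model and have a minimal martingale measure (Theorem~\ref{th:extension}). This extends the one-period result in Gollier~\cite[Proposition~74]{Gollier}, discussed in~\cite{Nutz}, to an agent who already has an incomplete market and a risky income. For arbitrary new assets there is no such extension. In fact, among twice continuously differentiable Inada utilities with negative second derivative, monotonicity in the set of assets characterizes constant relative risk aversion, and so does monotonicity in the weights if it is required in all markets (Theorem~\ref{th:rigidity}).

The closest earlier work on general utilities is by Malamud and Trubowitz~\cite{MT}; see also Muraviev~\cite{Muraviev}. In discrete time, they single out the markets whose one-period payoff spaces consist of all random variables measurable for some $\sigma$-field, with idiosyncratic and diffusion-driven incompleteness as their examples. They prove precautionary saving and a diminishing marginal propensity to consume, and find that these properties effectively characterize their class. Their markets satisfy our condition. For exogenous returns, the shape of the consumption function is studied by Carroll and Kimball~\cite{CK} and Toda~\cite{Toda21,Toda26}, and negative results on comparative statics in portfolio theory go back to Hart~\cite{Hart}. We also borrow three technical ideas. Lemma~\ref{le:exchange} is a continuous-time relative of the exchange axioms of discrete convex analysis (Murota~\cite{Murota}). Stopping a wealth process at zero is the device behind the nonnegativity of the variance-optimal martingale measure for continuous prices (Schweizer~\cite{Schweizer}, Delbaen and Schachermayer~\cite{DS96}). The expansion in Lemma~\ref{le:expansion} follows the method of Kramkov and S\^irbu~\cite{KS}.

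Section~\ref{se:problem} sets up the problem and Section~\ref{se:marginal} proves~\eqref{eq:intro}. The applications to consumption are in Section~\ref{se:applications}. Sections~\ref{se:markets} and~\ref{se:power} contain the characterizations of markets and of utilities. Two auxiliary proofs are deferred to appendices. Notation from stochastic calculus follows~\cite{JS}.

\section{The Optimization Problem}\label{se:problem}

\paragraph{Financial Market.}
Let $T\in(0,\infty)$ and let $\F=(\cF_t)_{t\in[0,T]}$ be a filtration on $(\Omega,\cF,P)$ with the usual conditions and trivial $\cF_0$. We write $E_t=E[\,\cdot\,|\cF_t]$. Localizing sequences are understood to satisfy $P[\sigma_n=T]\to1$. The discounted prices form an $\R^d$-valued semimartingale $S$. Throughout the paper, \textbf{$S$ is locally bounded and the set $\sM$ of its equivalent local martingale measures is nonempty}. A \emph{gains process} is a stochastic integral $H\sint S$ with $H$ predictable and $S$-integrable. We shall use four known results.

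\begin{Fact}\label{fa:tools}
Let $Q\in\sM$.
\begin{enumerate}
\item The space of gains processes is closed in the semimartingale topology (M\'emin~\cite{Memin}).
\item A gains process is a $Q$-local martingale if the process itself, or its jump process, is locally bounded from below by $Q$-integrable random variables (Ansel and Stricker~\cite{AS}).
\item The terminal values of those gains processes which are $Q$-martingales form a closed subspace of $L^1(Q)$ (Yor~\cite{Yor}; see also \cite[Chapter~15]{DS06}).
\item If a c\`adl\`ag process $V$ with $V_0=0$ is a local supermartingale under every element of $\sM$, there is a gains process $G$ such that $G-V$ is nondecreasing (F\"ollmer and Kabanov~\cite{FK}).
\end{enumerate}
\end{Fact}

\paragraph{Resources, Trading and Consumption.}
Let $t\in[0,T)$ be the present date. A \emph{resource process} is a c\`adl\`ag adapted process $W=(W_s)_{s\in[t,T]}$ such that $s\mapsto\sup_{t\le r\le s}(W_r-W_t)$ is locally $Q$-integrable for some $Q\in\sM$. We think of $W_s$ as the sum of the capital at time $t$, the income received during $(t,s]$, and the credit line at time $s$, which vanishes at $T$. A constant $W=x$ is the case without income, and $W+h$ means that the agent receives the additional capital $h$.

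Let $\mu$ be Lebesgue measure on $[0,T]$ and let $\mu^\circ$ be $\mu$ plus a unit mass at $T$. The set $\cA_t(W)$ of \emph{admissible plans} consists of the optional processes $c\ge0$ on $[t,T]$ such that, for some $S$-integrable $H$ vanishing on $[0,t]$, the wealth including the credit line satisfies
\begin{equation}\label{eq:wealth}
 X_s:=W_s+H\sint S_s-\int_t^s c_r\,dr\ge0,\quad s\in[t,T],\qquad\text{and}\qquad c_T=X_T.
\end{equation}
By Fact~\ref{fa:tools}(ii), $H\sint S$ is then a local martingale under the measure $Q$ associated with $W$.

\paragraph{Preferences.}
A \emph{utility random field} $U_s(x)$ is optional in $(\omega,s)$ and strictly increasing, strictly concave and continuously differentiable in $x\in(0,\infty)$, with $U'_s(0)=\infty$ and $U_s'(\infty)=0$. Values at the boundary are defined as limits. Let $I_s:[0,\infty]\to[0,\infty]$ be the inverse of $U_s'$. We set
\[
 J_t(c):=E_t\Big[\int_t^T U_s(c_s)\,\mu^\circ(ds)\Big],\qquad u_t(W):=\esssup_{c\in\cA_t(W)}J_t(c),
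\]
where $J_t(c):=-\infty$ if the same expression for the negative part $U_s(c_s)^-$ is infinite. We call $W$ \emph{regular} if $u_t(W+h)$ is a.s.\ finite for every $h\ge0$. By concavity we can then define the \emph{marginal value of wealth} and the \emph{consumption function},
\[
 y_t(W):=\lim_{n\to\infty} n\big\{u_t(W+\tfrac1n)-u_t(W)\big\}\in[0,\infty],\qquad C_t(W):=I_t(y_t(W)).
\]
The second name is justified by Theorem~\ref{th:feedback}. That is the only result in which we assume that an optimal plan exists; see \cite{KZ,MS} for sufficient conditions.

For $U_s(x)=D_s\frac1px^p$ and $W=x$ we have $u_t(x)=L_t\frac1px^p$ with the opportunity process $L$ of~\cite{Nutz}. Hence $y_t(x)=L_tx^{p-1}$, and $C_t(x)=(D_t/L_t)^{1/(1-p)}x$ is the feedback rule of \cite[Theorem~5.1]{Nutz}.

\section{The Marginal Value of Wealth}\label{se:marginal}

\subsection{Insurable Default}

If a gains process $G$ is the return process of a fund, a jump multiplies the value of the fund by $1+\Delta G$. The cumulative shortfall per unit invested is the pathwise finite sum
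\[
 \Sigma^G_t:=\sum_{s\le t}(1+\Delta G_s)^-.
\]

\begin{Def}\label{de:insurable}
A \emph{premium process} for a gains process $G$ is a nondecreasing c\`adl\`ag adapted process $A$ with $A_0=0$ such that
\[
 \Sigma^G-A\text{ is a gains process}\qquad\text{and}\qquad \Delta A\le(1+\Delta G)^+.
\]
\emph{Default is insurable} if every bounded gains process has a premium process.
\end{Def}

Equivalently, there is a gains process $\wt G$ with $\Delta\wt G\ge-1$ such that $G+\Sigma^G-\wt G$ is nondecreasing. The condition depends on $P$ only through its null sets.

\begin{Example}\label{ex:insurable}
(i)~~If $S$ is continuous, default is insurable with $A=0$. The filtration is arbitrary, so income and preferences may jump.

(ii)~~Suppose that $S$ jumps only at a stopping time $\rho$, with $\Delta S_\rho=z_\rho$ for a predictable process $z$, and that one of the assets is a default swap $1_{[\rho,T]}-B$ with $B$ continuous and nondecreasing. If $G=H\sint S$ and $|\Delta G|\le k$, then $A=((1+H^\top z)^-\wedge k)\sint B$ is a premium process.

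(iii)~~In the discrete-time markets of~\cite{MT}, the positive part of a one-period payoff is again a payoff. We can then take $1+\Delta\wt G_k=(1+\Delta G_k)^+/E^Q[(1+\Delta G_k)^+|\cF_{k-1}]$, as the denominator is at least one. Default is also insurable in every complete market (Remark~\ref{rk:complete}).

(iv)~~Suppose that zero is the only gains process of finite variation. This is the case if the characteristics of $S$ are absolutely continuous and the diffusion matrix is invertible. Then default is insurable \emph{if and only if $S$ is continuous}. Indeed, $\wt G-G$ has finite variation and must vanish, so that $\Delta G\ge-1$ for all bounded gains processes. By scaling, all of them are continuous.
\end{Example}

\begin{Lemma}\label{le:unbounded}
If default is insurable, every gains process $G$ which is a local martingale under some $Q\in\sM$ has a premium process.
\end{Lemma}

\begin{proof}
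Since $S$ is locally bounded, we can split $\Omega\times[0,T]$ into disjoint predictable sets $B_n$ such that each $G^n:=1_{B_n}\sint G$ is bounded. Let $A^n$ be a premium process for $G^n$. Then $1_{B_n}\sint A^n$ is one as well, so we may assume that $A^n$ is carried by $B_n$. The gains process $\Sigma^{G^n}-A^n$ has bounded jumps and is thus a $Q$-local martingale. Localization and monotone convergence give $E^Q[A^n_\sigma]=E^Q[\Sigma^{G^n}_\sigma]$ for every stopping time $\sigma$. Moreover, $\Sigma^G=\sum_n\Sigma^{G^n}$ is locally $Q$-integrable because $G$ is a $Q$-local martingale. Hence $A:=\sum_nA^n$ is finite and $\sum_n(\Sigma^{G^n}-A^n)$ converges a.s.\ in total variation. By Fact~\ref{fa:tools}(i), $A$ is a premium process for $G$.
\end{proof}

\subsection{The Minimax Formula}

Consider two agents who differ only in their capital. The next lemma states that the richer one can give up her extra capital by cutting consumption only where she consumes more than the other, and never below the other's level.

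\begin{Lemma}\label{le:exchange}
Assume that default is insurable. Let $h>0$, $c\in\cA_t(W)$ and $c'\in\cA_t(W+h)$. There exists $\delta\in\cA_t(h)$ such that
\[
 \delta\le(c'-c)^+\qquad\text{and}\qquad c'-\delta\in\cA_t(W).
\]
\end{Lemma}

\begin{proof}
Let $H,X$ and $H',X'$ correspond to $c$ and $c'$ as in~\eqref{eq:wealth}. The resources cancel in the difference
\[
 Z:=X'-X=h+(H'-H)\sint S-\int_t^\cdot(c'_r-c_r)\,dr.
\]
Put $\tau_n:=\inf\{s\ge t:\,Z_s\le h/(n+1)\}$ for $n\ge0$, with $\inf\emptyset=\infty$, and $\tau:=\lim_n\tau_n$. On the stochastic interval $B:=\bigcup_n[t,\tau_n\wedge T]$ we define $G:=Z_-^{-1}(H'-H)\sint S$ and $\kappa:=(c'-c)/Z_-$; all integrals start at $t$. Then $Z=h\,\cE(G-\kappa\sint\mu)$ on $B$. Each $G^{\tau_{n+1}}-G^{\tau_n}$ is a local martingale under the measure associated with $W$. Applying Lemma~\ref{le:unbounded} on the intervals $(\tau_n,\tau_{n+1}]$ and concatenating, we obtain a process $A$ on $B$ such that $A^{\tau_n}$ is a premium process for $G^{\tau_n}$, for every $n$. Let
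\[
 V:=h\,\cE\big(G+\Sigma^G-A-\kappa^+\sint\mu\big)\ \text{ on }B,\qquad V:=0\ \text{ after }B.
\]
On $[t,\tau)$ we have $1+\Delta G=Z/Z_->0$. Therefore $\Sigma^G=0$ there, and $V=KZ$ with
\[
 K_s:=\exp\big(-A^c_s-\kappa^-\sint\mu_s\big)\prod_{t<r\le s}\Big(1-\frac{\Delta A_r}{1+\Delta G_r}\Big),
\]
where $A^c$ is the continuous part of $A$. The process $K$ is nonincreasing with values in $[0,1]$.

Suppose that $\tau\le T$. If $\tau\in B$, then $Z_\tau\le0$. Thus $1+\Delta G_\tau\le0$, the process $G+\Sigma^G-A$ jumps by exactly $-1$, and $V_\tau=0$. If $\tau\notin B$, then $Z_{\tau-}=0$ and so $V_{\tau-}=0$. In all cases $V=ZK1_{[t,\tau)}$. This shows that $V$ is a semimartingale with $0\le V\le Z^+$.

Define $\delta:=K(c'-c)^+1_{[t,\tau)}$ on $[t,T)$ and $\delta_T:=V_T$. As $Z_T=c'_T-c_T$, we have $0\le\delta\le(c'-c)^+$ on $[t,T]$. The semimartingale $N:=V-h+\delta\sint\mu$ satisfies $N^{\tau_n}=V_-\sint(G+\Sigma^G-A)^{\tau_n}$, which is a gains process. The sequence $N^{\tau_n}=1_{[t,\tau_n]}\sint N$ converges in the semimartingale topology by dominated convergence. Its pointwise limit is $N$, since $N$ is constant after $\tau$ and does not jump at $\tau$ if $\tau\notin B$. By Fact~\ref{fa:tools}(i), $N$ is a gains process. Hence $\delta\in\cA_t(h)$, with wealth $V$. Finally, the gains $H'\sint S-N$ finance $c'-\delta\geq0$ from the resources $W$, with wealth $X'-V\ge X'-Z^+=X\wedge X'\ge0$.
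\end{proof}

For $a,b\ge0$ let $\Lambda_s(a,b):=\int_a^{a+b}U'_s(x)\,dx\in[0,\infty]$. This is the increment $U_s(a+b)-U_s(a)$, and it is nonincreasing in $a$. Given a plan $c$, the most that can be gained from a separate account with capital $h$ is
\[
 \Phi_{t,h}(c):=\esssup_{\delta\in\cA_t(h)}E_t\Big[\int_t^T\Lambda_s(c_s,\delta_s)\,\mu^\circ(ds)\Big].
\]
Note that $\Phi_{t,h}$ is nonincreasing in $c$ and does not involve $W$.

\begin{Thm}\label{th:minimax}
Let $W$ be regular and $h>0$. If default is insurable, then
\begin{equation}\label{eq:minimax}
 u_t(W+h)-u_t(W)=\essinf_{c\in\cA_t(W)}\Phi_{t,h}(c),
\end{equation}
and the infimum is attained at any optimal plan. The inequality ``$\ge$'' holds in every market.
\end{Thm}

\begin{proof}
We have $J_t(c+\delta)=J_t(c)+E_t[\int_t^T\Lambda_s(c_s,\delta_s)\,\mu^\circ(ds)]$ wherever $J_t(c)>-\infty$ or the last term is finite. If $c\in\cA_t(W)$ and $\delta\in\cA_t(h)$, then $c+\delta\in\cA_t(W+h)$. Thus
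\begin{equation}\label{eq:easy}
 \Phi_{t,h}(c)\le u_t(W+h)-J_t(c),
\end{equation}
and taking the infimum over $c$ gives ``$\ge$''.

Conversely, let $c\in\cA_t(W)$ and $c'\in\cA_t(W+h)$ be arbitrary, and take $\delta$ from Lemma~\ref{le:exchange}. On $\{\delta>0\}$ we have $c'-\delta\ge c$, so $\Lambda(c'-\delta,\delta)\le\Lambda(c,\delta)$ everywhere. On the set $\{\Phi_{t,h}(c)<\infty\}$ it follows that
\[
 J_t(c')=J_t(c'-\delta)+E_t\Big[\int_t^T\Lambda_s(c'_s-\delta_s,\delta_s)\,\mu^\circ(ds)\Big]\le u_t(W)+\Phi_{t,h}(c).
\]
Taking the supremum over $c'$ gives ``$\le$''. Attainment follows from~\eqref{eq:easy}.
\end{proof}

\section{Applications}\label{se:applications}

\textbf{In this section we assume that default is insurable.} The assumption enters only through~\eqref{eq:minimax}. We first record that the consumption function generates the optimal plan. The proof is in Appendix~\ref{ap:feedback}.

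\begin{Thm}\label{th:feedback}
Let $W$ be regular at time $0$ with $y_0(W)<\infty$, and let $\hc\in\cA_0(W)$ be optimal, with wealth $\widehat X$. Then the remaining resources $W^t:=(\widehat X_t+W_s-W_t)_{s\in[t,T]}$ are regular for each $t<T$, and
\[
 \hc_t=C_t(W^t)\quad P\text{-a.s., for a.e.\ }t\in[0,T).
\]
\end{Thm}

By concavity, $y_0(W)<\infty$ as soon as $u_0(W-\eps)>-\infty$ for some $\eps>0$.

\subsection{Variation of Preferences and Resources}

We compare two problems and mark the objects of the second by a tilde.

\begin{Thm}\label{th:comparison}
Let $W$ and $\wt W$ be regular at time $t$ for $U$ and $\wt U$, respectively, and let $k>0$ be $\cF_t$-measurable. If $\wt W\le W$ and $\wt U'\ge kU'$ on $[t,T]$, then
\[
 \tilde y_t(\wt W)\ge k\,y_t(W).
\]
If in addition $\wt U'_t=kU'_t$, then $\wt C_t(\wt W)\le C_t(W)$.
\end{Thm}

\begin{proof}
Let $\tilde c\in\cA_t(\wt W)$. The same trading strategy and the same consumption before $T$ yield a plan $c\in\cA_t(W)$ with $c\ge\tilde c$. Then $\wt\Lambda(\tilde c,\delta)\ge k\Lambda(c,\delta)$ for all $\delta$, so $\wt\Phi_{t,h}(\tilde c)\ge k\Phi_{t,h}(c)$. Apply~\eqref{eq:minimax}, divide by $h$ and let $h\to0$. For the last claim, note that $\wt I_t(y)=I_t(y/k)$.
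\end{proof}

Taking $\wt U=U$, we see that more income, earlier income or a larger credit line never lowers present consumption. Changing the weights gives the following.

\begin{Cor}\label{co:weights}
Let $\wt U_s=\rho_sU_s$ for an optional process $\rho>0$, and let $W$ be regular at time $t$ for both fields. If $\rho_s\ge\rho_t$ for all $s\ge t$, then $\wt C_t(W)\le C_t(W)$. If $\rho_s\le\rho_t$ for all $s\ge t$, then $\wt C_t(W)\ge C_t(W)$.
\end{Cor}

\begin{proof}
Take $k=\rho_t$. For the second claim, exchange $U$ and $\wt U$.
\end{proof}

For $\rho=1+\xi1_{[t_1,t_2)}$ with $\xi$ positive and nonincreasing, the consumption function is weakly lowered before $t_1$, weakly raised on $[t_1,t_2)$, and unchanged afterwards. Up to strictness, this is \cite[Proposition~5.6]{Nutz}, now for arbitrary utility random fields and with income.

\subsection{Variation of Income Risk and Investment Opportunities}

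We now add new sources of randomness, and possibly assets driven by them. An \emph{orthogonal extension} of the model consists of the following.
\begin{enumerate}
\item A filtration $\G=(\cG_t)\supseteq\F$ with the usual conditions and trivial $\cG_0$, such that every $\F$-martingale is a $\G$-martingale.
\item A continuous, possibly trivial, vector-valued $\G$-semimartingale $\wt S=\wt S_0+M+\int d\langle M\rangle\lambda$, where $M$ is a continuous local martingale and $\lambda\in L^2_{loc}(M)$. We require that $[M,N]=0$ for every $\F$-martingale $N$ and that $Z:=\cE(-\lambda\sint M)$ is a martingale.
\end{enumerate}
In the extended model the agent observes $\G$, trades in $(S,\wt S)$ and has resources $\wt W$, while $U$ is unchanged. We do not assume that default is insurable in that model. Let
\[
 d\wt P:=Z_T\,dP,\qquad \Pi(\xi):=E^{\wt P}[\xi|\cF_T].
\]
We say that $\wt W$ is a \emph{spread} of $W$ if $\Pi(\sup_{s\le\sigma_n}\wt W_s^+)$ is bounded for each member of some localizing sequence $(\sigma_n)$ of $\F$-stopping times, and
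\[
 \Pi(\wt W_s)\le W_s,\quad s\in[0,T].
\]
The first requirement holds if $\wt W$ is bounded, or if $\wt W=x+\int e_s\,ds$ with $e\ge0$ and $\Pi(\wt W_T)<\infty$ a.s. For $\lambda=0$, the second requirement allows for any noise with conditional mean zero given $\cF_T$, such as independent multiplicative shocks of mean one to the income rate. A locally bounded $W$ is always a spread of itself.

\begin{Thm}\label{th:extension}
Consider an orthogonal extension and a spread $\wt W$ of $W$, both regular at time $0$ in their respective models. Assume that
\begin{enumerate}[label=(\alph*)]
\item $\lambda=0$ and $U_s'$ is convex for all $(\omega,s)$, or
\item $1/U_s'$ is concave for all $(\omega,s)$.
\end{enumerate}
Then $\tilde y_0(\wt W)\ge y_0(W)$ and $\wt C_0(\wt W)\le C_0(W)$.
\end{Thm}

Case (a) is the precautionary saving theorem. For smooth $U$, condition~(b) reads $-U'''/U''\ge-2U''/U'$; that is, absolute prudence is at least twice absolute risk aversion. For power utility it means $p>0$, in agreement with \cite[Proposition~5.3]{Nutz}.

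\begin{proof}
Let $c$ be admissible for $\wt W$ in the extended model. By Lemma~\ref{le:projection}, the projected process $\bar c_s=\Pi(c_s)=E[Z_sc_s|\cF_s]$ is dominated by a plan in $\cA_0(W)$. Hence~\eqref{eq:minimax} yields
\begin{equation}\label{eq:projected}
 u_0(W+h)-u_0(W)\le\Phi_{0,h}(\bar c).
\end{equation}
Let $\delta\in\cA_0(h)$ have strategy $H$ and wealth $V$, and put $\Gamma:=1/Z=\cE(\lambda\sint\wt S)$. Since $[\Gamma,S]=0$,
\[
 d(\Gamma V)=\Gamma H\,dS+\Gamma V_-\lambda\,d\wt S-\Gamma\delta\,ds.
\]
Thus $\Gamma\delta$ is admissible for the capital $h$ in the extended model.

Fix $s\in[0,T]$ and $z\in(0,1]$, and let $b:=c_s+z\Gamma_s\delta_s$. Then $E^{\wt P}[b|\cF_s]=\bar c_s+z\delta_s$. We claim that on $\{\delta_s>0,\,\bar c_s<\infty\}$,
\begin{equation}\label{eq:jensen}
 U_s'(\bar c_s+z\delta_s)\le E[\Gamma_sU_s'(b)|\cF_s].
\end{equation}
In case (a) we have $\Gamma=1$ and this is Jensen's inequality. In case (b) we apply Jensen's inequality first under $\wt P$ and then under $P$:
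\[
 \frac1{U_s'(\bar c_s+z\delta_s)}\ge E^{\wt P}\Big[\frac1{U_s'(b)}\Big|\cF_s\Big]=E\Big[\frac1{\Gamma_sU_s'(b)}\Big|\cF_s\Big]\ge\frac1{E[\Gamma_sU_s'(b)|\cF_s]}.
\]
Multiplying~\eqref{eq:jensen} by $\delta_s$ and integrating over $z$ gives $\Lambda_s(\bar c_s,\delta_s)\le E[\Lambda_s(c_s,\Gamma_s\delta_s)|\cF_s]$. Therefore $\Phi_{0,h}(\bar c)\le\wt\Phi_{0,h}(c)$. By~\eqref{eq:projected} and the part of Theorem~\ref{th:minimax} that holds in every market,
\[
 u_0(W+h)-u_0(W)\le\inf_c\wt\Phi_{0,h}(c)\le\tilde u_0(\wt W+h)-\tilde u_0(\wt W).
\]
It remains to divide by $h$ and let $h\to0$.
\end{proof}

\begin{Remark}
For a deterministic and time-independent $U$, condition (b) is also necessary for the conclusion to hold in all orthogonal extensions. Indeed, $1/U'$ is concave if and only if its inverse $r\mapsto I(1/r)$ is convex, which is equivalent to the convexity of $\phi(y):=yI(y)$. If this fails, there are $0<y_1<y<y_2$ and an affine function which dominates $\phi$ on $[y_1,y_2]$, with equality at $y$ and strict inequality at the endpoints. Let $\F$ be trivial, let $yZ$ be a Brownian motion started at $y$ and stopped at $\{y_1,y_2\}$, and let $\wt S=1/Z$. In the filtration generated by $Z$ this market is complete, and $I(yZ)$ is optimal for the capital
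\[
 x=y^{-1}E\Big[\int_0^T\phi(yZ_s)\,\mu^\circ(ds)\Big]<(1+T)I(y).
\]
Thus $\wt C_0(x)=I(y)>x/(1+T)=C_0(x)$.
\end{Remark}

\section{Characterization of the Markets}\label{se:markets}

We no longer assume that default is insurable. Fix $p\in(-\infty,0)\cup(0,1)$ and $Q\in\sM$, with density process $Z^Q$. A \emph{power problem} is a problem at time $0$ with
\[
 U_s(x)=Z^Q_sD_s\tfrac1px^p,
\]
where $D$ is c\`adl\`ag, adapted, bounded and bounded away from zero, and with $W$ bounded and nondecreasing and $W_0>0$. Thus the agent has power utility, subjective beliefs $Q$, a bounded nonnegative income and no credit. Such fields belong to the class in \cite[Remark~2.4]{Nutz}. The resources are regular, since a positive constant plan is affordable and $E^Q[\int c\,d\mu^\circ]\le\|W_T\|_\infty+h$ on $\cA_0(W+h)$.

Let $\sK$ be the set of terminal values of those gains processes which are square-integrable $Q$-martingales. It is a closed subspace of $L^2(Q)$. Since $S$ is locally bounded, the terminal values of bounded gains processes are dense in $\sK$. A \emph{weight} is a positive $\cF_T$-measurable random variable $a$ which is bounded and bounded away from zero. We denote by $X^a$ the minimizer of $E^Q[aX^2]$ over $X\in1+\sK$. It is the unique element of $1+\sK$ such that $aX^a\perp\sK$.

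\begin{Thm}\label{th:main}
For a locally bounded semimartingale $S$ with $\sM\neq\emptyset$, the following are equivalent.
\begin{enumerate}
\item Default is insurable.
\item Formula~\eqref{eq:minimax} holds for all $U$, $t$, $h$ and all regular $W$.
\item In power problems, raising $D_T$ never raises $C_0$.
\item In power problems, lowering $W_T$ never raises $C_0$.
\item In power problems, replacing $W_T$ by $W_T+\vartheta\zeta$ never raises $C_0$. Here $\zeta$ is $\cF_T$-measurable and $\vartheta$ is a symmetric random sign which is independent of $\cF_T$ and revealed at time $T$.
\item $X^a\ge0$ for every weight $a$.
\end{enumerate}
In (iii)--(v), the modified problem is again required to be a power problem.
\end{Thm}

Theorem~\ref{th:minimax} states that (i) implies (ii). The proofs of Theorems~\ref{th:comparison} and~\ref{th:extension}(a) show that (ii) implies (iii), (iv) and (v). The remaining implications are Lemmas~\ref{le:expansion} and~\ref{le:local} below.

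\begin{Remark}\label{rk:complete}
Statement (vi) says that the variance-optimal signed martingale measure is nonnegative for each of the reference measures with $Q$-density proportional to a weight. In a complete market, $X^a=a^{-1}/E^Q[a^{-1}]>0$, so default is insurable there.
\end{Remark}

\subsection{From Consumption to Quadratic Hedging}

\begin{Lemma}\label{le:expansion}
Each of (iii), (iv) and (v) implies (vi).
\end{Lemma}

\begin{proof}
Let $a$ be a weight, $e:=1_{\{X^a<0\}}$ and $f:=(1-p)/a$. For small $\eps>0$ consider the power problem with
\[
 D_s=\eps^{3(1-p)},\quad W_s=\tfrac12\essinf f\quad\text{for }s<T,\qquad D_T=f^{1-p},\quad W_T=f.
\]
At the point $f$, the first three derivatives of $x\mapsto D_T\frac1px^p$ are $1$, $-a$ and $b:=(1-p)(2-p)/f^2$. According to the hypothesis at hand, we make one of the modifications
\[
 \wt D_T=(1+\eps e)D_T,\qquad \wt W_T=f-\eps e/a,\qquad \wt W_T=f+\vartheta\sqrt{2\eps e/b}.
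\]
In the modified problem let $\psi_\eps(z)$ denote $\wt D_T\frac1p(\wt W_T+z)^p$, set to $-\infty$ if $\wt W_T+z<0$, and averaged over $\vartheta$ in the third case. This is a concave function of $z$. In each of the three cases, Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \psi_\eps(\eps z)=\psi_\eps(0)+\eps z+\eps^2\big(ez-\tfrac12az^2\big)+o(\eps^2),
\end{equation}
uniformly in $\omega$ and for $z$ in bounded sets. Neither the trading strategy nor the consumption before $T$ can depend on $\vartheta$. With the additional capital $\eps x$, the agent therefore maximizes
\[
 E^Q\Big[\int_0^T\eps^3\tfrac1p(c_s/\eps^3)^p\,ds+\psi_\eps(\xi)\Big],\qquad \xi:=\eps x+H\sint S_T-\int_0^Tc_s\,ds.
\]
We claim that for $x\in\{0,1\}$,
\begin{equation}\label{eq:expansion}
 \tilde u_0(\wt W+\eps x)=E^Q[\psi_\eps(0)]+\eps x+\eps^2\,\Psi(x,e)+o(\eps^2),
\end{equation}
where $\Psi(x,e):=\max_{X\in x+\sK}E^Q[eX-\frac12aX^2]$.

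For the lower bound, let $G$ be a bounded gains process. The gains $\eps G$ and the consumption rate $\eps^3$ are admissible for small $\eps$. By~\eqref{eq:taylor} they yield the right-hand side of~\eqref{eq:expansion} with $X=x+G_T$ in place of the maximizer. Such $X$ are dense in $x+\sK$.

For the upper bound, let $\eta\in\sK^\perp$ be bounded and put $Y_s:=1+\eps E^Q[\eta|\cF_s]$. For small $\eps$ we have $\frac12\le Y\le2$, and $Y_T/Y_0$ is the $Q$-density of an element of $\sM$. Admissible gains are bounded from below, so $E^Q[\int_0^TY_sc_s\,ds+Y_T\xi]\le Y_0\eps x$. Moreover, $\sup_{c\geq0}\{\eps^3\frac1p(c/\eps^3)^p-Y_sc\}=O(\eps^3)$, and concavity together with~\eqref{eq:taylor} gives
\[
 \sup_{z\in\R}\{\psi_\eps(z)-Y_Tz\}=\psi_\eps(0)+\eps^2\frac{(e-\eta)^2}{2a}+o(\eps^2),
\]
both uniformly in $\omega$. Hence ``$\le$'' holds in~\eqref{eq:expansion} with $\Psi(x,e)$ replaced by
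\begin{equation}\label{eq:dualbound}
 E^Q\Big[\frac{(e-\eta)^2}{2a}+x\eta\Big].
\end{equation}
If $X$ attains $\Psi(x,e)$, then $\eta:=e-aX$ lies in $\sK^\perp$, and for this $\eta$ the expression~\eqref{eq:dualbound} equals $\Psi(x,e)$. It remains to see that the bounded elements of $\sK^\perp$ are dense in $\sK^\perp$. If $\varphi\in L^2(Q)$ is orthogonal to all of them, then $\varphi$ is in the $L^1(Q)$-closure of $\sK$ by the Hahn--Banach theorem. By Fact~\ref{fa:tools}(iii), it is the terminal value of a gains process which is a $Q$-martingale, and so $\varphi\in\sK$. This proves the density and~\eqref{eq:expansion}.

For the unmodified problem, \eqref{eq:expansion} holds with $e$ replaced by $0$. The hypothesis gives $\tilde y_0(\wt W+h)\ge y_0(W+h)$ for $h\in[0,\eps]$. Both value functions are concave and finite for $h$ in a neighborhood of this interval. Integrating over $h$ and letting $\eps\to0$, we obtain
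\[
 \Psi(1,e)-\Psi(0,e)\ge\Psi(1,0)-\Psi(0,0).
\]
Since $1+\sK=X^a+\sK$ and $aX^a\perp\sK$, the left-hand side equals $E^Q[eX^a-\frac12a(X^a)^2]$, and likewise for $e=0$. We conclude that $E^Q[eX^a]\ge0$; that is, $X^a\ge0$.
\end{proof}

\subsection{From Quadratic Hedging to Insurance}

We first insure a single period. Let $(\cH,\cH')$ be either $(\cF_\sigma,\cF_{\sigma'})$ for stopping times $\sigma\le\sigma'$, or $(\cF_{\rho-},\cF_\rho)$ for a predictable time $\rho$; the filtration is constant after $T$. Splitting a strategy into its parts before, during and after the period gives an orthogonal decomposition $\sK=\sK_0\oplus\sK_1\oplus\sK_2$ into closed subspaces. The components of $g\in\sK$ are $E^Q[g|\cH]$, $E^Q[g|\cH']-E^Q[g|\cH]$ and $g-E^Q[g|\cH']$. The space $\sK_1$ is stable under multiplication by bounded $\cH$-measurable random variables.

\begin{Lemma}\label{le:static}
Assume (vi). For every $\gamma\in\sK_1$ there is $\tilde\gamma\in\sK_1$ such that
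\[
 0\le1+\tilde\gamma\le(1+\gamma)^+\qquad\text{and}\qquad E^Q[\tilde\gamma^2]\le E^Q[\gamma^2].
\]
\end{Lemma}

\begin{proof}
Let $\xi:=1+\gamma$ and let $d(x)$ be the distance from $x$ to the random interval $[-\xi^-,\xi^+]$, which contains $0$ and $\xi$. Let $X_n$ minimize the continuous, convex and coercive functional $E^Q[d(X)^2+X^2/n]$ over $1+\sK_1$. The first-order condition reads $aX_n\perp\sK_1$, where
\[
 a:=\frac1n+\frac{d(X_n)}{|X_n|}1_{\{X_n\ne0\}}\in[1/n,2].
\]
Put $m:=E^Q[aX_n|\cH]$. As $X_n-1\in\sK_1$, the stability of $\sK_1$ gives $m=E^Q[aX_n^2|\cH]$. Hence $m\ge1/n$ because $E^Q[X_n|\cH]=1$, and $m\le2$ by the Cauchy--Schwarz inequality. Thus $a/m$ is a weight. The random variable $(a/m)X_n$ is orthogonal to $\sK_1$ by stability, to $\sK_2$ because it is $\cH'$-measurable, and to $\sK_0$ because its conditional expectation given $\cH$ is constant. Therefore $X_n=X^{a/m}\ge0$.

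Comparison with $\xi$ shows that $E^Q[X_n^2]\le E^Q[\xi^2]$ and $E^Q[d(X_n)^2]\le E^Q[\xi^2]/n$. A weak cluster point $X\in1+\sK_1$ of $(X_n)$ then satisfies $X\ge0$, $d(X)=0$ and $E^Q[X^2]\le E^Q[\xi^2]$. Take $\tilde\gamma:=X-1$.
\end{proof}

\begin{Lemma}\label{le:local}
Statement (vi) implies (i).
\end{Lemma}

\begin{proof}
Let $G$ be a bounded gains process. We work under $Q$.

\emph{Step 1: discrete approximation.} Fix $n$, let $\sigma_0:=0$ and
\[
 \sigma_{k+1}:=\inf\big\{s>\sigma_k:\,|G_s-G_{\sigma_k}|>1/n\ \text{ or }\ 2^ns/T\in\mathbb{N}\big\}\wedge T.
\]
Apply Lemma~\ref{le:static} to each $\gamma_k:=G_{\sigma_{k+1}}-G_{\sigma_k}$. The resulting $\tilde\gamma_k$ are mutually orthogonal. The martingale $G^n$ with terminal value $\sum_k\tilde\gamma_k$ is therefore a gains process with $E^Q[(G^n_T)^2]\le E^Q[G_T^2]$. By Mazur's lemma and Doob's inequality, suitable convex combinations of $G^n,G^{n+1},\dots$ converge a.s., uniformly in time, to a gains process $G'$.

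Let $r<s$ be dyadic multiples of $T$. For large $n$,
\[
 G^n_s-G^n_r\le G_s-G_r+\sum_{k:\,r\le\sigma_k<s}(1+\gamma_k)^-.
\]
In this sum $|\gamma_k-\Delta G_{\sigma_{k+1}}|\le1/n$, and every jump of $G$ of size greater than $2/n$ occurs at a partition point. As each path has only finitely many jumps of size greater than $1/2$, the sum converges a.s.\ to $\Sigma^G_s-\Sigma^G_r$. It follows that $G+\Sigma^G-G'$ is nondecreasing.

\emph{Step 2: totally inaccessible jumps.} Define a predictable process by $R^n_s:=G^n_{s-}-G^n_{\sigma_k}$ for $s\in(\sigma_k,\sigma_{k+1}]$. On that interval, $1+G^n_s-G^n_{\sigma_k}=E^Q[1+\tilde\gamma_k|\cF_s]$ lies in $[0,1+2\|G\|_\infty]$. Hence the $R^n$ are uniformly bounded and
\begin{equation}\label{eq:jumpbound}
 (1+\Delta G^n)^-\le|R^n|.
\end{equation}
Let $\rho$ be a totally inaccessible time and let $B$ be the compensator of $1_{[\rho,T]}$, which is continuous and integrable. Given $\eps>0$, let $N_n$ be the number of partition intervals on which $|R^n|$ exceeds $\eps$. Then
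\[
 Q[\rho\le T,\,|R^n_\rho|>\eps]=E^Q\Big[\int_0^T1_{\{|R^n|>\eps\}}\,dB\Big]\le E^Q\Big[B_T\wedge\Big(N_n\max_k(B_{\sigma_{k+1}}-B_{\sigma_k})\Big)\Big].
\]
Doob's inequality gives $E^Q[N_n]\le E^Q[G_T^2]/\eps^2$, and the maximum tends to zero a.s. So the right-hand side tends to zero. By~\eqref{eq:jumpbound}, $(1+\Delta G^n_\rho)^-1_{\{\rho\le T\}}\to0$ in $L^1(Q)$. This carries over to the convex combinations, and thus $\Delta G'_\rho\ge-1$.

\emph{Step 3: predictable jumps.} Choose predictable times $\rho_j$ with disjoint graphs such that, outside the union $\Theta$ of these graphs, $S$ jumps only at totally inaccessible times. Apply Lemma~\ref{le:static} with $(\cF_{\rho_j-},\cF_{\rho_j})$ to $\gamma_j:=\Delta G_{\rho_j}1_{\{\rho_j\le T\}}$. Since $\sum_jE^Q[\tilde\gamma_j^2]\le E^Q[G_T^2]$,
\[
 \wt G:=1_{\Theta^c}\sint G'+\sum_j\tilde\gamma_j1_{[\rho_j,T]}
\]
is a gains process, and $\Delta\wt G\ge-1$ by Step~2 and Lemma~\ref{le:static}. Finally,
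\[
 G+\Sigma^G-\wt G=1_{\Theta^c}\sint(G+\Sigma^G-G')+\sum_j\big\{(1+\gamma_j)^+-(1+\tilde\gamma_j)\big\}1_{[\rho_j,T]},
\]
where the series converges uniformly in probability. All terms are nondecreasing, so this is a premium process for $G$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{On the Role of Power Utility}\label{se:power}

The results of \cite[Section~5]{Nutz} need no condition on the jumps of $S$ or on the added assets. We now show that this is special to constant relative risk aversion. Let $U:(0,\infty)\to\R$ be twice continuously differentiable with $U''<0<U'$, $U'(0)=\infty$ and $U'(\infty)=0$. There is no income, $U_s=U$ unless stated otherwise, and we consider only problems with finite value functions.

\begin{Thm}\label{th:rigidity}
The following are equivalent.
\begin{enumerate}
\item $U'(x)=kx^{p-1}$ for some $k>0$ and $p<1$.
\item Whenever a market with continuous prices is enlarged by further assets with continuous prices, the change $\wt C_0(x)-C_0(x)$ is nonnegative for all $x>0$ or nonpositive for all $x>0$.
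\item In every market and for every $x>0$, replacing the terminal utility $U$ by $DU$, with $D\ge1$ bounded and $\cF_T$-measurable, does not raise $C_0(x)$.
\end{enumerate}
\end{Thm}

\begin{proof}
Under (i), $C_0$ is linear in $x$, which gives (ii). For (iii) we argue as in~\cite{Nutz}, with $k=1$: we have $y_0(x)=L_0x^{p-1}$, and $L_0$ is nondecreasing in $D$. Indeed, for $p\ne0$ it is a supremum or an infimum of $E[\int_0^Tc_s^p\,ds+Dc_T^p]$ over $\cA_0(1)$, and for $p=0$ it equals $T+E[D]$.

For the converses, let $\tau:=-U'/U''$. It suffices to show that $\tau$ is affine, because $U'(0)=\infty$ then forces $\tau(0+)=0$, which is~(i).

\emph{(ii) implies (i).} Let $\F$ be generated by a Brownian motion $B$. Fix $\eta,q\in(0,1)$ and $\eps\in(0,T)$, and put $F:=\{B_{\eps/2}>0\}$ and $F':=\{B_\eps>B_{\eps/2}\}$. Let $Q$ have density $2(1-q)$ on $F^c$, $2q(1+\eta)$ on $F\cap F'$, and $2q(1-\eta)$ on $F\setminus F'$. The original asset and the added asset are
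\[
 S_t:=E^Q\big[1_F\big(1_{F'}-\tfrac{1+\eta}2\big)\big|\cF_t\big],\qquad\wt S_t:=Q[F|\cF_t].
\]
Both are bounded and continuous. The process $S$ vanishes on $[0,\eps/2]$ and on $F^c$. Let
\[
 v_\eta(x):=\max\big\{\tfrac12U(a)+\tfrac12U(b):\,(1+\eta)a+(1-\eta)b=2x\big\}.
\]
The maximal expected utilities from terminal wealth alone in the two markets are
\[
 w(x)=\tfrac12v_\eta(x)+\tfrac12U(x),\qquad\tilde w(x)=\max\big\{\tfrac12v_\eta(a)+\tfrac12U(b):\,qa+(1-q)b=x\big\}.
\]
Here ``$\le$'' follows from the budget constraints and Jensen's inequality on the three sets where $dQ/dP$ is constant, and the maxima are attained by buy-and-hold strategies. Neither function depends on $\eps$.

With $n:=1+T$, the value of the consumption problem satisfies
\[
 \eps U(1)+(n-\eps)\,w\Big(\frac{x-\eps}{n-\eps}\Big)\le u_0(x)\le n\,w(x/n),\qquad x>\eps.
\]
For the lower bound, consume at rate one until $\eps$ and evenly afterwards. The upper bound is Jensen's inequality for $\mu^\circ/n$. The same estimates hold in the enlarged market. By (ii), $\tilde u_0-u_0$ is monotone for each $\eps$. Letting $\eps\to0$, we find that the nonnegative function $\tilde w-w$ is monotone.

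Now $\tilde w(x)=w(x)$ if and only if $v_\eta'(x)/U'(x)=q/(1-q)$. Given $x_0>0$, choose $q$ such that this holds at $x_0$. By monotonicity it then holds on $(0,x_0]$ or on $[x_0,\infty)$. Since $x_0$ was arbitrary, the continuous function $v_\eta'/U'$ is constant. Thus $v_\eta$ lies in the linear span of $1$ and $U$, for every $\eta$. Substituting $a=x-\eta(1-\eta)s$ and $b=x+\eta(1+\eta)s$ in the definition of $v_\eta$, and using concavity in $s$, we get
\[
 \lim_{\eta\to0}\frac{v_\eta(x)-U(x)}{\eta^2}=\max_{s\in\R}\big\{sU'(x)+\tfrac12s^2U''(x)\big\}=\tfrac12\tau(x)U'(x).
\]
A finite-dimensional space of functions is closed under pointwise limits, so $\tau U'=\alpha U+\alpha'$ for some constants $\alpha,\alpha'$. Hence $\tau$ is differentiable, and differentiation gives $\tau'=\alpha+1$.

\emph{(iii) implies (i).} Suppose that $\tau$ is not affine. Then there are $f_1,f_2,f_3>0$ and $m_1,m_2,m_3\in\R$ with $\sum m_i=\sum m_if_i=1$ and $\sum m_i\tau(f_i)=0$. For $i\le3$ put $g_i:=f_i+\eps m_i\tau(f_i)$ and $q_i:=1$. For $i=4,\dots,7$ let $(f_i,g_i)$ run through $\{\frac12,2\}^2$ and put $q_i:=\theta>0$. Write $z_i:=(1,f_i,g_i)$ and $\ell_i:=U'(g_i)/U'(f_i)$. Then $\sum_iq_iz_i$ is a positive multiple of $(1,x_1,x_1)$ for some $x_1>0$. For $i\le3$ we have $\ell_i=1-\eps m_i+o(\eps)$, so that
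\[
 \sum_{i\le3}q_i(1-\ell_i)z_i=\eps(1,1,1)+o(\eps).
\]
The vector $(1,1,1)$ is interior to the cone generated by $z_4,\dots,z_7$. Choosing first $\eps$ and then $\theta$ small, we can therefore write $\sum_{i\le7}q_i(1-\ell_i)z_i=\sum_{i\le7}\nu_iz_i$ with all $\nu_i>0$. The numbers $\tilde q_i:=\ell_iq_i+\nu_i$ satisfy $\sum\tilde q_iz_i=\sum q_iz_i$.

Consider the market on $\Omega=\{1,\dots,7\}$ in which the state is revealed at $T$, the prices are constant before $T$, and $\Delta S_T=(f-x_1,g-x_1)$. Dividing $q$ and $\tilde q$ by their common total mass gives martingale measures $Q$ and $\wt Q$. Define the probability $P$ and the constant $y>0$ by $U'(f)\,dP=y\,dQ$. Let $D_i:=k\tilde q_i/(\ell_iq_i)$, where $k<1$ is so close to one that $D\ge1$. Then $DU'(g)\,dP=ky\,d\wt Q$. Consequently, for the terminal wealth problem with capital $x_1$, the payoff $f$ is optimal for $U$ with marginal value $y$, and $g$ is optimal for $DU$ with marginal value $ky<y$.

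Let $x:=x_1+TI(y)$, so that $C_0(x)=I(y)$. With the terminal utility $DU$, the optimal consumption rate before $T$ is the constant $\tilde c=\wt C_0(x)$, and $U'(\tilde c)$ equals the marginal value of the remaining capital $x-T\tilde c$. If $\tilde c\le I(y)$, this capital is at least $x_1$, and we obtain $y\le U'(\tilde c)\le ky$, which is impossible. Thus $\wt C_0(x)>C_0(x)$ and (iii) fails.
\end{proof}

\appendix

\section{The Feedback Formula}\label{ap:feedback}

The families over which we take essential suprema below are upward filtering, because two plans can be pasted along a set that is known at their initial date.

\begin{proof}[Proof of Theorem~\ref{th:feedback}]
Let $h\ge0$ and $c\in\cA_t(W^t+h)$, and let $F\in\cF_t$ be a set on which $E_t[\int_t^TU_s(c_s)^-\mu^\circ(ds)]$ is bounded. Follow $\hc$ until $t$ and switch to $c$ on $F$; on $F^c$, continue with $\hc$ and consume $h$ in addition at $T$. This plan lies in $\cA_0(W+h)$, so $E[1_F(J_t(c)-J_t(\hc))]\le u_0(W+h)-u_0(W)$. Taking suprema,
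\[
 0\le E\big[u_t(W^t+h)-J_t(\hc)\big]\le u_0(W+h)-u_0(W).
\]
Hence $W^t$ is regular, and $\hc$ is optimal in $\cA_t(W^t)$. By Theorem~\ref{th:minimax} and monotone convergence,
\begin{equation}\label{eq:Y}
 Y_t:=y_t(W^t)=\sup_n n\,\Phi_{t,1/n}(\hc)=\esssup_{\delta\in\cA_t(1)}E_t\Big[\int_t^TU_s'(\hc_s)\delta_s\,\mu^\circ(ds)\Big].
\end{equation}
As a unit of capital can be held in cash until a later date, $(Y_t)_{t<T}$ is a supermartingale, and $Y_0<\infty$ by assumption. Take $\delta=n1_{[t,t+1/n]}$ in~\eqref{eq:Y}. Lebesgue's differentiation theorem and Fatou's lemma give $U_t'(\hc_t)\le Y_t$ a.s., for a.e.\ $t$. In particular, $\hc>0$ a.e.

For the converse, fix a rational $r\in(0,T)$ and $\delta\in\cA_r(1)$. Let $\eta$ be optional with $0\le\eta\le\min\{1,\hc/2,1/U'(\hc/2)\}$. For $\eps\in(0,1)$, the plan which equals $\hc-\eps\eta$ on $[0,r)$ and $\hc+\eps\delta\int_0^r\eta_s\,ds$ on $[r,T]$ is in $\cA_0(W)$. We compare it with $\hc$, let $\eps\to0$ and take the supremum over $\delta$. This yields
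\[
 E\Big[\int_0^r\eta_sU_s'(\hc_s)\,ds\Big]\ge E\Big[Y_r\int_0^r\eta_s\,ds\Big].
\]
Since $\eta$ was arbitrary, $U_t'(\hc_t)\ge E_t[Y_r]$ a.s., for a.e.\ $t<r$. The monotone function $r\mapsto E[Y_r]$ is right-continuous at all but countably many $t$, and at these points $E_t[Y_r]\to Y_t$ in $L^1$ as $r\downarrow t$. Thus $U_t'(\hc_t)=Y_t$ a.s., for a.e.\ $t$.
\end{proof}

\section{Projection of Admissible Plans}\label{ap:projection}

\begin{Lemma}\label{le:projection}
Consider an orthogonal extension. Then $(S,\wt S)$ admits an equivalent local martingale measure, and $\Pi(\xi)=E^{\wt P}[\xi|\cF_s]=E[Z_s\xi|\cF_s]$ for $\cG_s$-measurable $\xi\ge0$. If $\wt W$ is a spread of $W$ and $c$ is admissible for $\wt W$ in the extended model, then $\bar c_s:=\Pi(c_s)$ has an $\F$-optional version which is $P\otimes\mu^\circ$-a.e.\ dominated by a plan in $\cA_0(W)$.
\end{Lemma}

\begin{proof}
For a bounded $\F$-martingale $N$, the product $ZN$ is a $\G$-local martingale of class (D), hence a martingale. It follows that $\wt P=P$ on $\cF_T$ and, by approximation, that all $\F$-martingales are $(\G,\wt P)$-martingales. Equivalently, $\Pi(\xi)=E^{\wt P}[\xi|\cF_\sigma]$ for every $\F$-stopping time $\sigma$ and $\cG_\sigma$-measurable $\xi\ge0$. Together with Bayes' rule, this gives the stated identities.

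Let $Q\in\sM$ have density process $N$ and define $d\wt Q:=N_T\,d\wt P$. Then $\wt Q=Q$ on $\cF_T$ and $E^{\wt Q}[\,\cdot\,|\cF_T]=\Pi$. The $\F$-local martingale $NS$ is a $(\G,\wt P)$-local martingale. So is $N\wt S$, by Girsanov's theorem and $[N,\wt S]=0$. Hence $\wt Q$ is an equivalent local martingale measure for $(S,\wt S)$.

Let $V$ be the gains process which finances $c$ in the extended model, so that
\begin{equation}\label{eq:budget}
 \int_{[0,s]}c_r\,\mu^\circ(dr)\le\wt W_s+V_s,\quad s\in[0,T].
\end{equation}
With $\sigma_n$ from the definition of a spread, $V^{\sigma_n}$ is bounded from below by $-\sup_{s\le\sigma_n}\wt W_s^+$, which is $\wt Q$-integrable for every $Q\in\sM$. By Fact~\ref{fa:tools}(ii) and Fatou's lemma, $V^{\sigma_n}$ is a supermartingale under each $\wt Q$. Let $\bar V$ be the $\F$-optional projection of $V$ under one of these measures. It is c\`adl\`ag (see \cite[VI.18 and VI.47]{DM}) and satisfies $\bar V_{s\wedge\sigma_n}=\Pi(V_{s\wedge\sigma_n})$. As $\Pi$ does not depend on $Q$, the process $\bar V^{\sigma_n}$ is a supermartingale under every $Q\in\sM$. By Fact~\ref{fa:tools}(iv), $\bar V\le G$ for some gains process $G$ of the original model.

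Let $\bar c$ be the $\F$-optional projection of $c$ under $\wt P$. Applying $\Pi$ to~\eqref{eq:budget} and using Fubini's theorem, we obtain $\int_{[0,s]}\bar c_r\,\mu^\circ(dr)\le W_s+G_s$ for each $s$, and then for all $s$ simultaneously by right-continuity. In particular, $\bar c$ is finite outside a null set, on which we set it to zero. Raising $\bar c_T$ to the remaining terminal wealth gives a plan in $\cA_0(W)$.
\end{proof}

\end{document}
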